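# Pool-Based Sequential Machine Teaching Is PSPACE-Complete, Even for Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher holds a finite pool of labeled examples and feeds them, in any order and with repetition, to a gradient descent learner. We determine the computational complexity of this control problem for the least-squares loss: deciding whether a target model can be approximately taught is PSPACE-complete. It is hard even to distinguish pools that can bring the learner very close to a unit vector from pools that can make essentially no progress in its direction. The same pools are hard for every stepsize in $(0,1]$, for gradient flow, and for robust regression losses, and they are noise-free except for one label. The length of the shortest teaching sequence is PSPACE-hard to approximate within any factor exponential in a polynomial of the dimension, even when the target is known to be teachable.

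## 1 INTRODUCTION

In sequential machine teaching, a teacher selects training examples one at a time to steer a learning algorithm to a target model. Lessard, Zhang and Zhu (2019) identified this as a time-optimal control problem. Their case study was the least-squares gradient descent learner

$$
\mathbf w_{t+1}=\mathbf w_t+\eta\,(y_t-\mathbf w_t^\top\mathbf x_t)\,\mathbf x_t,\qquad (\mathbf x_t,y_t)\in\mathcal U, \tag{1}
$$

with features in a Euclidean ball and labels in an interval. They showed that the gradient flow version of this problem is two-dimensional, computed optimal teaching sequences, and found them to be much shorter than greedy ones.

That analysis uses the symmetry of the ball. A teacher who must work with existing data has instead a finite *pool* $\mathcal U$. Liu et al. (2017) gave greedy pool-based teachers, noted that exhaustive search for an optimal one is infeasible, and called for better teachers with guarantees. The same control problem confronts an attacker who controls the sampling of a training set (Shumailov et al., 2021), and an auditor who asks whether a model could have been trained from a given data set (Thudi et al., 2022). How hard is it?

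An instance consists of a pool $\mathcal U\subset\mathbb Q^d\times\mathbb Q$ with $\|\mathbf x\|\le1$ and $|y|\le1$, a stepsize $\eta\in(0,1]$, models $\mathbf w_0,\mathbf w_\star$, and a tolerance $\varepsilon>0$. All numbers are rational and written in binary. The *sequential teaching dimension* is

$$
\mathrm{TD}_\varepsilon=\min\{T:\ \text{some sequence in }\mathcal U^T\text{ gives }\|\mathbf w_T-\mathbf w_\star\|\le\varepsilon\},
$$

with $\mathrm{TD}_\varepsilon=\infty$ if there is no such sequence.

Batch teaching is NP-hard in general (Zhu et al., 2018). So is finding the best one-pass order of gradient steps on convex quadratics (*Regret-Me-Not*, 2026, Proposition 13). Closest to our work, Chatziafratis, Roughgarden and Wang (2019) proved that predicting gradient descent on a *fixed* cyclic sequence is PSPACE-hard for soft-margin SVMs. Their simulation branches on the kink of the hinge loss. It is unavailable for least squares, where a fixed cycle is an affine map that can be iterated by repeated squaring. Indeed, (1) seems to offer nothing to compute with: each update is affine and nonexpansive, there are no state constraints, and every example is available at every step.

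### 1.1 Main Contributions

We show that the freedom to choose the sequence is by itself enough to encode any polynomial-space computation.

1. Distinguishing $\mathrm{TD}_\varepsilon<\infty$ from $\mathrm{TD}_{2\varepsilon}=\infty$ is PSPACE-complete. Section 2 gives the upper bound and Section 3 the lower bound.
2. The gap in the lower bound is essentially total. Starting from zero, either the learner can be brought within $\varepsilon$ of the last unit vector, or its last weight can never exceed $\varepsilon$. Here $\varepsilon$ may be constant or exponentially small.
3. For every polynomial $p$, approximating $\mathrm{TD}_{1/4}$ within a factor $2^{p(d)}$ is PSPACE-hard, even for targets known to be teachable. Section 4 proves this and extends the lower bound to other learners.

We first recall the connection between (1) and products of projections.

## 2 RELAXED PROJECTIONS

### 2.1 Flux and Dissipation

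We identify an example $(\mathbf x,y)$, $\mathbf x\ne0$, with the equation $\mathbf w^\top\mathbf x=y$. A *step* on this example is an update

$$
\mathbf w\mapsto\mathbf w+\alpha\mathbf x,\qquad \alpha=\lambda\rho,\qquad \rho=y-\mathbf w^\top\mathbf x,\qquad 0\le\lambda\|\mathbf x\|^2\le1. \tag{2}
$$

A step moves toward the hyperplane without crossing it, so it does not increase $|\rho|$. Update (1) is a step, and rescaling an example does not change its set of steps.

A *run* is a finite sequence of steps, with $\lambda$ allowed to vary. In a *$\zeta$-run*, the label may also be perturbed by at most $\zeta$ at each step. The *flux* of an example is the sum of $\alpha$ over the steps that use it. The *dissipation* of a run is $D=\sum\alpha\rho$. Each term satisfies $\alpha\rho\ge\alpha^2\|\mathbf x\|^2$.

If a set of examples has a common solution, then cycling through it under (1) converges to the orthogonal projection of the starting point onto the solution set (Kaczmarz, 1937). To see this, note that each step reduces the squared distance to any solution by at least $\alpha\rho$. Hence the steps and all residuals tend to zero, while the total displacement stays in the span of the features.

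### 2.2 Boundedness

Runs remain bounded even when the equations are inconsistent (Aharoni et al., 1984; Meshulam, 1996). We need a bound with polynomially many bits. The appendix obtains one by making Meshulam's induction on dimension quantitative.

**Proposition 1.** *Given a finite set $X$ of nonzero rational vectors, one can compute in polynomial time a number $\Lambda\ge1$ such that every run with features in $X$ and labels in $[-R,R]$ satisfies $\|\mathbf w_t\|\le\|\mathbf w_0\|+\Lambda R$.*

### 2.3 Teaching in Polynomial Space

Proposition 1 shows that rounding errors stay bounded over an unlimited horizon, provided that we round the residual rather than the model.

**Theorem 2.** *Given an instance of bit length $\ell$, one can compute in polynomial space a value $T\in\mathbb N\cup\{\infty\}$ with $\mathrm{TD}_{2\varepsilon}\le T\le\mathrm{TD}_\varepsilon$. If $T$ is finite, then $T\le2^{\mathrm{poly}(\ell)}$.*

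*Proof.* Discard examples with $\mathbf x=0$ and put $\zeta=\varepsilon/(2\Lambda)$. Let $\hat{\mathbf w}_t$ follow (1) from $\mathbf w_0$, with each residual rounded to a nearest multiple of $\zeta$. For any input sequence, $\hat{\mathbf w}_t-\mathbf w_t$ is a run from zero whose labels are the rounding errors. Therefore $\|\hat{\mathbf w}_t-\mathbf w_t\|\le\varepsilon/2$ for all $t$.

If $Q$ is a common denominator of the features, then $\hat{\mathbf w}_t\in\mathbf w_0+(\eta\zeta/Q)\mathbb Z^d$. Also $\|\hat{\mathbf w}_t\|\le\|\mathbf w_0\|+\Lambda(1+\zeta)$. The rounded learner thus moves in a graph with $2^{\mathrm{poly}(\ell)}$ vertices and polynomial-time computable edges. Let $T$ be the length of a shortest path to a vertex within $3\varepsilon/2$ of $\mathbf w_\star$. It satisfies the stated bounds and is computable in polynomial space by the algorithm of Savitch (1970). ∎

## 3 TEACHING LEAST SQUARES: HARDNESS FROM A MAZE

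**Theorem 3.** *Let $\mathcal L$ be a language in PSPACE. From an input string and a rational $\varepsilon\in(0,1/8]$, one can compute in polynomial time a pool with the following properties, where $\mathbf w_0=0$ and $\mathbf w_\star=\mathbf e_d$.*

a) *If the string is in $\mathcal L$, then $\mathrm{TD}_\varepsilon<\infty$ for every $\eta\in(0,1]$.*

b) *If the string is not in $\mathcal L$, then every run from $\mathbf w_0$ satisfies $\mathbf e_d^\top\mathbf w_t\le\varepsilon$ for all $t$. In particular, $\mathrm{TD}_{2\varepsilon}=\infty$.*

c) *Some linear model fits all examples but one exactly.*

We cannot forbid the teacher any move, so we charge for moves by their dissipation. The pool will encode a maze in which legal motion dissipates almost nothing and passing through a wall has a definite cost. The last weight keeps the account. It gains a little from each round trip through the maze and pays for all dissipation, so it can grow only if a legal round trip exists.

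Two ingredients have precedents. Doors and switches are standard in hardness proofs for games (Viglietta, 2014). The relation between dissipation and displacement for products of projections was studied by Kirchheim, Kopecká and Müller (2009), and nearly lossless motion along a chain of close subspaces underlies the divergence examples of Paszkiewicz and of Kopecká and Müller (2014). Here we must generate exponentially long chains from polynomially many examples, and control every unintended use of them.

### 3.1 The Construction

**The corridor.** A *corridor* has positions $0,\dots,L$ and bits $z_1,\dots,z_n$. A walker may pass in either direction between positions $k-1$ and $k$ when a clause $C_k$ is true. We write $(i,b)$ for the literal $z_i=b$. At position $p$, the walker may flip bit $i$ if $(p,i)$ is in a given set of *switches*.

Call a corridor *open* if the walker can reach position $L$ from position $0$ with all bits initially zero. Call it *closed* if the walker cannot do so for any initial bits.

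**Proposition 4.** *From an input string one can compute in polynomial time a corridor, with $L\ge3$, that is open if the string is in $\mathcal L$ and closed otherwise. Clause $C_1$ is a single literal with $b=0$, and $C_L$ is a single literal with $b=1$. Bit $n$ occurs in no clause, and its switches are $(0,n)$ and $(L,n)$.*

*Proof.* Encoding the configurations of a polynomial-space machine gives a circuit $f:\{0,1\}^m\to\{0,1\}^m$ with $f(1^m)=1^m$, such that the orbit of $0^m$ reaches $1^m$ exactly when the input is accepted. Write a CNF formula in $u,v\in\{0,1\}^m$ and auxiliary bits that can be satisfied, for given $u,v$, exactly when $v\in\{u,f(u)\}$.

From left to right, the corridor has $m$ clauses checking $v=0^m$, a position $A$, the clauses of the formula, a position $B$, and $m$ clauses checking $u=1^m$. The switches of $u$ are at $A$, those of $v$ are at $B$, and those of the auxiliary bits are at both. Add bit $n$ as described.

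If the input is accepted, the walker alternately sets $u=v$ at $A$ and $v=f(u)$ at $B$, adjusting the auxiliary bits, and exits when $u=1^m$.

Otherwise, call a string *bad* if its orbit misses $1^m$. When the formula holds, $u$ is bad if and only if $v$ is. On first arrival at $A$, the string $v=0^m$ is bad. Each passage between $A$ and $B$ checks the formula with all bits fixed. By induction, $v$ is bad whenever the walker is at $A$, and $u$ is bad whenever it is at $B$. The last clauses therefore cannot all be passed. ∎

**The maze.** We now let position and bits be real variables $\mathbf q=(s,z_1,\dots,z_n)$. Set

$$
\sigma=\frac1{100L(n+3)^2},\qquad \mu=\frac{\sigma}{100}.
$$

The maze consists of the following *slabs* $g$, each given by a normal $\mathbf n_g$ and an interval $I_g$.

| Slab | One for each | $\mathbf n_g^\top\mathbf q$ | $I_g$ |
|---|---|---|---|
| bit pin | $i<n,\ b\in\{0,1\}$ | $z_i$ | $\{b\}$ |
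| position pin | $p\in\{0,\dots,L\}$ | $s$ | $\{p\}$ |
| door | $k$ and $(i,b)\in C_k$ | $z_i+\sigma s$ | $b+\sigma[k-1,k]$ |
| switch | switch $(p,i)$ | $s+\sigma z_i$ | $p+[0,\sigma]$ |

Let $G$ be the number of slabs, $y_g$ the left endpoint of $I_g$, and $g_\star$ the switch $(L,n)$. Note that $1\le\|\mathbf n_g\|\le2$ and that bit $n$ has no pins.

A *walk* is a finite polygonal path in which each segment *uses* some slab $g$. This means that its displacement is $\alpha\mathbf n_g$ for some real $\alpha$, and that $\operatorname{dist}(\mathbf n_g^\top\mathbf q,I_g)\le\mu$ along it. The flux of $g$ is the sum of these $\alpha$.

The maze permits motions that have no counterpart in the corridor, particularly far from the origin. The next result, proved in the appendix, shows that they do no harm.

**Proposition 5.** *If the corridor is closed, then every walk, from any starting point, has diameter at most $3GL/\sigma$. Its flux through $g_\star$ is at most $2L/\sigma^2$ in absolute value.*

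**The base pool.** Each pin $g$ gives the example $\mathbf n_g^\top\mathbf q=y_g$. Doors and switches need labels that range finely over $I_g$, and we obtain these from a binary counter.

Let $N=2^K-1$ and $\omega_l=\sigma2^{l-1}/N$ for $l=1,\dots,K$, so that $\sum_l\omega_l=\sigma$. Each door or switch $g$ receives $K$ new coordinates $a_{g,l}$, one *gate* example, and $2K$ *digit* examples:

$$
\mathbf n_g^\top\mathbf q-N\sum_{l=1}^K a_{g,l}=y_g,\qquad\quad Na_{g,l}=0,\qquad\quad Na_{g,l}=\omega_l. \tag{3}
$$

This is the *base pool*, with state $\mathbf v=(\mathbf q,\mathbf a)$. Its features have norm at least $1$ and its labels lie in $[0,L]$. In a run, the flux of $g$ means that of its pin or gate example. We set

$$
\zeta=\frac{\mu}{16K},\quad \gamma=\Big(\frac{\mu}{100GK}\Big)^2,\quad F=\frac{3L}{\sigma^2},\quad \kappa=\frac{\gamma}{6F},\quad P=(L+1)2^n, \tag{4}
$$

and take the least $K\ge1$ with $N\ge3P/\kappa$. Since $1/\kappa$ is $K^2$ times a polynomial in $G,L,n$, we have $K=O(n+\log GL)$.

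The following inequality is the core of the reduction. Its proof, in the appendix, shows that every run with small dissipation stays close to a walk.

**Proposition 6.** *Suppose the corridor is closed. For every $\zeta$-run on the base pool, from any starting point, the dissipation $D$ and the flux $A_\star$ of $g_\star$ satisfy*

$$2\kappa|A_\star|\le D+1.$$

**The last weight.** Add one coordinate $o$, so that $\mathbf w=(\mathbf v,o)\in\mathbb R^d$. Let $\mathbf 1_\star$ equal $1$ for the gate example of $g_\star$ and $0$ for all others. Replace each base example $(\mathbf x,y)$ by

$$
\big((\mathbf x,\delta c),\,y\big),\qquad c=\kappa\mathbf 1_\star-y. \tag{5}
$$

We choose $\delta\in(0,\varepsilon]$ to satisfy (7) and (9) below. All other quantities in those conditions have polynomial bit length and are computable in polynomial time, so the same holds for $\delta$.

Finally, divide all examples by a common integer to obtain norms and labels at most $1$. This does not change the set of runs, so we analyze (5) directly. The model $(\mathbf v,o)=(0,-1/\delta)$ predicts $y-\kappa\mathbf 1_\star$, which proves part (c).

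### 3.2 A Closed Corridor Prevents Teaching

We prove part (b). Let $h=1+\delta o$ and define the energy $E=\|\mathbf v\|^2+h^2/\delta^2$, so that $E_0=\delta^{-2}$. The residual of (5) is $\rho=\kappa\mathbf 1_\star-\mathbf v^\top\mathbf x-ch$. Hence one step changes the energy by

$$
\Delta E=2\alpha(\kappa\mathbf 1_\star-\rho)+\alpha^2\|(\mathbf x,\delta c)\|^2\le2\kappa\alpha\mathbf 1_\star-\alpha\rho. \tag{6}
$$

In particular, $\Delta E\le2\kappa|\alpha|-\alpha^2\le1$. The component $\mathbf v$ takes a step on the base feature $\mathbf x$, with the same $\alpha$ and $\rho$ and with label

$$hy+(1-h)\kappa\mathbf 1_\star.$$

While $|h|\le2$, these labels are bounded by $R=2L+3$. Proposition 1, applied to the base features, then gives $\|\mathbf v\|\le B:=\Lambda R$, and so $|\alpha|\le R+B$. We require

$$
\delta^2(L+1)(B^2+B+R+3)\le\zeta/2. \tag{7}
$$

Suppose that $E$ first exceeds $\delta^{-2}+2$ at time $t_2$. Through time $t_2$ we have $E\le\delta^{-2}+3$, so $|h|\le2$. Let $t_1-1$ be the last earlier time at which $E\le\delta^{-2}$. On $[t_1,t_2]$,

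$$\big||h|-1\big|\le|h^2-1|\le\delta^2(B^2+3).$$

One step changes $h$ by at most $\delta^2(L+1)(R+B)$, so by (7) the sign $\chi$ of $h$ is constant on this interval. Since $3\kappa\le\zeta/2$, condition (7) also shows that $\chi\mathbf v$ is a $\zeta$-run on the base pool there. It has the same dissipation and the same absolute flux as the original run.

Summing (6) and applying Proposition 6 gives

$$E_{t_2}\le E_{t_1}+1\le\delta^{-2}+2,$$

a contradiction. Thus $h^2\le1+2\delta^2$ at all times, and $o\le\delta\le\varepsilon$. ∎

### 3.3 An Open Corridor Permits Teaching

We prove part (a). Take a shortest route from the initial configuration to position $L$, flip bit $n$, retrace the route, and flip bit $n$ back. This *tour* has at most $P$ moves and returns to the initial configuration.

**One tour in the base pool.** To pass a clause, take the door and the bit pin of a true literal. To flip a bit, take its switch and the current position pin. For $r\in\{0,\dots,N\}$, combine the pin and the gate with the $K$ digit examples whose labels spell $r$ in binary.

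The features of these $K+2$ examples form a basis of a coordinate subspace. Projection onto their solution set therefore overwrites these coordinates and preserves the others. It sets $s=k-1+r/N$ for a door, or $z_i=r/N$ for a switch, and leaves the pinned variable at its current value. Let $r$ run through all values in the appropriate direction. Then reset the digits by projecting onto the $K$ equations $Na_{g,l}=0$.

The tour becomes a sequence of at most $M=P(N+2)$ example sets $S_j$, with successive projections $\mathbf v^{(j)}$ that start and end at zero. The increments $\boldsymbol\Delta_j=\mathbf v^{(j)}-\mathbf v^{(j-1)}$ satisfy $\|\boldsymbol\Delta_j\|^2\le2/N^2$. Thus

$$\sum_j\|\boldsymbol\Delta_j\|^2\le6P/N\le2\kappa.$$

Write $\boldsymbol\Delta_j=\sum_{S_j}\alpha\mathbf x$. Because $\mathbf v^{(j)}$ solves $S_j$,

$$
\sum_{S_j}\alpha y=\boldsymbol\Delta_j^\top\mathbf v^{(j)}=\tfrac12\big(\|\mathbf v^{(j)}\|^2-\|\mathbf v^{(j-1)}\|^2+\|\boldsymbol\Delta_j\|^2\big).
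$$

The gate of $g_\star$ raises $z_n$ from $0$ to $1$, so its coefficients sum to $1/\sigma$. Let $\mathbf c_j$ be the vector in the span of the features of $S_j$ with $\mathbf x^\top\mathbf c_j=c$ for each example in $S_j$. Summing over the tour gives

$$
\sum_j\mathbf c_j^\top\boldsymbol\Delta_j=\frac\kappa\sigma-\frac12\sum_j\|\boldsymbol\Delta_j\|^2\ge\kappa. \tag{8}
$$

**Repeated tours in the full pool.** Cramer's rule gives a bound $V\ge1$ on $\|\mathbf c_j\|$ that holds for all independent sets of base examples and is computable in polynomial time. Put $\tau=2\delta Vd$ and require

$$
2MV\delta\le\varepsilon/4,\qquad \tau\le\min\{\varepsilon/4,\ \kappa/(4MV)\}. \tag{9}
$$

Starting from $\mathbf w=0$, project successively onto the solution sets of the $S_j$ in the full pool (5), repeating the tour. Projection $j$ changes $o$ by $\delta\,\mathbf c_j^\top\Delta\mathbf v$. It overwrites the base coordinates of $S_j$ with those of $\mathbf v^{(j)}-\delta o\,\mathbf c_j$, where $o$ is the new value. Because coordinates are overwritten, errors do not accumulate: as long as $|o|\le2$, we have $\|\mathbf v-\mathbf v^{(j)}\|\le\tau$.

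The next solution set contains a point with the current value of $o$ at distance at most $\|\boldsymbol\Delta_{j+1}\|+2\tau\le2$. Each projection therefore changes $o$ by at most $2V\delta$. During a tour that starts with $o\in[0,1)$, the value of $o$ moves by at most $\varepsilon/4$, so $|o|\le2$ persists. By (8), the tour raises $o$ by at least

$$\delta\kappa-2MV\delta\tau\ge\delta\kappa/2.$$

Some tour is thus the first to end with $o\ge1$. It ends within $\varepsilon/4+\tau\le\varepsilon/2$ of $\mathbf e_d$.

This procedure uses finitely many projections. By Section 2.1, the learner (1) can approximate each one to any accuracy, for any $\eta\in(0,1]$. Projections are nonexpansive, so the approximation errors at most add, and we make their sum at most $\varepsilon/2$. This proves part (a) and completes the proof of Theorem 3. ∎

## 4 CONSEQUENCES

Theorems 2 and 3 give PSPACE-completeness. The difficulty remains when only the *length* of the teaching sequence is in question.

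**Corollary 7.** *Fix a rational $\eta\in(0,1]$ and a polynomial $p$ with nonnegative integer coefficients. Approximating $\mathrm{TD}_{1/4}$ within a factor $2^{p(d)}$ is PSPACE-hard, even when repeating one specified example makes the learner converge to $\mathbf w_\star$.*

*Proof.* Apply Theorem 3 with $\varepsilon=1/8$. Theorem 2 supplies an explicit $T_0$ of polynomial bit length such that $\mathrm{TD}_{1/4}\le T_0$ in case (a). Let $T_1=2^{p(d)}T_0$ and $\beta=1/(4T_1)$. Add the example $(\beta\mathbf e_d,\beta)$, whose repetition drives $\mathbf w_0=0$ to $\mathbf e_d$.

In case (b), consider a sequence of length at most $T_1$. Since $\|\mathbf w_t\|\le t$, each use of the new example moves the model by at most $\beta^2T_1$. All updates are nonexpansive, so deleting these uses changes the final model by at most $1/16$. Its last weight is therefore at most $1/8+1/16$, and $\mathrm{TD}_{1/4}>T_1$. ∎

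The pool of Theorem 3 is also hard for other learners.

**Other losses.** Replace the residual $\rho$ in (1) by $\phi(\rho)$, where $\phi$ is continuous and $0<\phi(\rho)/\rho\le1$ for $\rho\neq0$. This covers the Huber, log-cosh and Cauchy losses. Each update is still a step (2), so part (b) holds. The convergence argument of Section 2.1 still applies, because $\rho\phi(\rho)\to0$ forces bounded residuals to zero. Hence part (a) holds too.

**Minibatches and gradient flow.** For least squares, the closed convex hull of all points reachable by runs is invariant under every step, because steps are affine. It is therefore invariant under minibatch updates, which average steps. By Euler approximation, it is also invariant under gradient flow with any measurable mixture of examples. Thus part (b) holds for both. Part (a) needs only one example at a time, and flowing on one example for unit time is a step with fixed $\lambda>0$.

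**Certificates.** PSPACE is closed under complement. Unless NP = PSPACE, neither case of Theorem 3 always has a polynomial-size certificate that can be checked in polynomial time. This excludes, for example, any such family of barrier functions proving that a prediction is safe from adversarial sampling. By Corollary 7, the same holds for certificates of approximately tight lower bounds on teaching time, including those derived from the Hamilton–Jacobi–Bellman equation.

## 5 CONCLUDING REMARKS

For the same learner, time-optimal teaching is a planar problem in the gradient flow limit over a Euclidean ball, and can encode arbitrary polynomial-space computation over a finite pool. The source of the difficulty is the input set. Convexity of the loss, small stepsizes and constant tolerance do not remove it.

Our result is a worst-case one. The dimension grows with the input, and the pools are exponentially ill-conditioned. We have not determined the complexity in fixed dimension, or when every independent subset of features is polynomially well-conditioned. We also leave open whether exact teaching, with $\varepsilon=0$, is decidable.

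## 6 Appendix

### Proof of Proposition 1

Divide features and labels by a common integer so that $\|\mathbf x\|\le1$. Cramer's rule gives a polynomial-time computable $H\ge1$ such that

$$\|\mathbf u\|\le H\max_{\mathbf x\in S}|\mathbf x^\top\mathbf u|\qquad\text{for all nonempty }S\subseteq X,\ \mathbf u\in\operatorname{span}S.$$

In particular, $\|\mathbf x\|\ge1/H$.

Fix the features, labels and values of $\lambda$ in a run. Each step is then an affine nonexpansive map, so we may assume $\mathbf w_0=0$. It is also a convex combination of the identity and an exact projection, so it suffices to bound runs of exact projections.

Put $q_k=(4H)^{-2k}$. We claim that a product of linear projections whose normals span a $k$-dimensional space $W$ reduces the squared norm of every unit vector $\mathbf u\in W$ by at least $q_k$. The case $k=0$ is vacuous. For the induction step, stop the product when its normals first span $W$. Write $\mathbf u=\mathbf u'+\mathbf u''$, with $\mathbf u'$ in the span of the earlier normals and $\mathbf u''$ orthogonal to it.

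- If $\|\mathbf u'\|\ge1/(4H)$, the earlier factors remove at least $q_{k-1}\|\mathbf u'\|^2\ge q_k$.
- Otherwise $\|\mathbf u''\|\ge3/4$, and the last factor removes a component of length at least $\|\mathbf u''\|/H-\|\mathbf u'\|\ge1/(2H)$.

This proves the claim.

Let $\Lambda_kR$ bound runs from zero whose features span at most $k$ dimensions, with $\Lambda_0=0$. Given a run spanning a $k$-dimensional space $W$, cut it into shortest consecutive blocks that span $W$, followed by a remainder that does not. On $W$, each block is an affine map with linear part of norm at most $1-q_k/2$ and offset at most $(\Lambda_{k-1}+H)R$. We may therefore take

$$\Lambda_k=2(\Lambda_{k-1}+H)/q_k+\Lambda_{k-1}.$$

Induction gives $\Lambda_d\le(4H)^{3d^2}=:\Lambda$. ∎

### Proof of Proposition 5

Overlapping switch slabs can move $s$ without opening a door. We first bound this effect.

**Lemma 8.** *A particle $0$ of mass in $(0,1]$ and at most $n$ particles of mass $1$ lie on a line. A move displaces particle $0$ and one other particle, preserving their center of mass. The two must be within distance $r>0$ before and after the move. Then particle $0$ stays within $(n+1)(n+3)r$ of its initial position.*

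*Proof.* Denote positions by $\xi_i$ and masses by $m_i$. By symmetry, consider motion to the right. Among the $n+1$ consecutive left-open intervals of length $(n+3)r$ starting at particle $0$, one is initially empty. Translate its left endpoint to zero. Let $\mathcal P$ be the set of particles initially at or below zero, and let $\bar m\le n+1$ be their total mass. We show that, for every $Q\subseteq\mathcal P$ of total mass $m(Q)$,

$$
\sum_{i\in Q}m_i\xi_i\le r\,m(Q)\big(\bar m-m(Q)\big). \tag{10}
$$

This holds initially. While it holds, singletons give $\xi_i\le(n+1)r$ on $\mathcal P$, so no particle outside $\mathcal P$ can take part in the next move.

Suppose a move of particles $i,j$ first violates (10) for $Q$. Exactly one of them belongs to $Q$, say $i$. The inequalities for $Q\setminus\{i\}$ and $Q\cup\{j\}$ still hold, since their left sides did not change. Subtracting gives

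$$\xi_i>r\big(\bar m-2m(Q)+m_i\big),\qquad \xi_j<r\big(\bar m-2m(Q)-m_j\big).$$

Then $\xi_i-\xi_j>r(m_i+m_j)>r$, a contradiction. Thus particle $0$ moves right by at most $n(n+3)r+(n+1)r$. ∎

**Lemma 9.** *Let $J$ be a closed interval of length $0.1$ at distance at least $0.1$ from $\{0,\dots,L\}$. Suppose a walk takes $s$ from one end of $J$ to the other while keeping $s\in J$. Then it uses a door $(i,b)\in C_k$ and a bit pin $(i,b')$ such that*

$$\operatorname{dist}\big(J,\ [k-1,k]+(b-b')/\sigma\big)\le0.02. \tag{11}$$

*Proof.* No position pin can be used. Since $s\in J$, each remaining slab confines its bit $z_i$ to an interval while it is used:

$$
\begin{aligned}
\text{pin: }&\quad b'+[-\mu,\mu],\\
\text{door: }&\quad b+\sigma([k-1,k]-J)+[-\mu,\mu],\\
\text{switch: }&\quad \sigma^{-1}\big(p-J+[-\mu,\sigma+\mu]\big).
\end{aligned}
$$

Only the slabs of bit $i$ change $z_i$. Hence consecutive uses among these slabs have intersecting intervals.

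Distinct pins have disjoint intervals, as do distinct switches. Doors with a given $b$ have their intervals inside $b-\sigma J+[-\mu,\sigma L+\mu]$, which has length at most $\sigma(L+1)<1$. So doors with different $b$ have disjoint intervals. If $\Delta=\operatorname{dist}(p,J)\ge0.1$, a switch at $p$ requires $|z_i|\ge\Delta/\sigma-2$, while pins and doors require $|z_i|\le2+\sigma\Delta$. These conditions are incompatible. Finally, if a door interval meets a pin interval, then (11) holds, because $2\mu/\sigma=0.02$.

Suppose the conclusion fails. Then each bit that moves uses only a pin, only doors with one value of $b$, or only one switch. Pins do not change $s$. A door changes $s$ by $\sigma$ times its change to $z_i$. The cumulative contribution $s_{\rm door}$ of all doors therefore satisfies

$$|s_{\rm door}|\le n\sigma^2(L+1)\le\sigma/2.$$

Place a particle of mass $\sigma^2$ at $\xi_0=s-s_{\rm door}$. For each bit using a switch $(p,i)$, place a particle of mass $1$ at $\xi_i=p-\sigma z_i$. A switch segment changes $\xi_0$ by $\alpha$ and $\xi_i$ by $-\sigma^2\alpha$, with $|\xi_0-\xi_i|\le2\sigma$ throughout. Other segments move no particle. By Lemma 8, $s$ changes by at most $2\sigma(n+1)(n+3)+\sigma/2<0.1$, a contradiction. ∎

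**The range of $s$ is shorter than $L-0.1$.** Suppose otherwise. By the form of $C_1$ and $C_L$, the intervals in (11) lie in one of the three widely separated sets

$$[0,L],\qquad [1,L]+1/\sigma,\qquad [0,L-1]-1/\sigma.$$

By Lemma 9, the range of $s$ contains no interval of length $0.1$ at distance at least $0.1$ from all three. It therefore lies in the $0.2$-neighborhood of one of them. The last two neighborhoods are too short. So the range lies in $[-0.2,L+0.2]$ and contains $[0.3,L-0.3]$.

Walks can be reversed and restricted. We may thus assume that the walk goes from $s=0.3$ to $s=L-0.3$ and stays between these values. Round each bit at the threshold $1/2$. Round $s$ to the integer whose closed $0.3$-neighborhood it visited most recently.

On this walk, pins and doors keep their bit within $1/4$ of $\{0,1\}$. A rounded bit $i$ can therefore change only through a switch $(p,i)$, at a point with $z_i=1/2$ and $|s-p|\le\sigma$. The rounded position is then $p$.

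When the rounded position changes between $k-1$ and $k$, the walk has just crossed $[k-0.7,k-0.3]$ with all rounded bits constant. Apply Lemma 9 to $J=[k-0.55,k-0.45]$. Condition (11) forces the door to belong to $C_k$ and forces $b=b'$. Since the pin $(i,b)$ was used, the rounded bits satisfy $C_k$.

The rounded walk is thus a legal passage through a closed corridor, which is impossible.

**Diameter and flux.** Because $s$ ranges over an interval shorter than $L$, each slab confines its bit to an interval of length at most $2L/\sigma$ while it is used. A bit moves only within the union of its intervals. The diameter is therefore at most $L+2GL/\sigma\le3GL/\sigma$.

Only the switches $(0,n)$ and $(L,n)$ change $z_n$. If both were used, then two consecutive uses of different switches would share a value of $z_n$, at values of $s$ at least $L-\sigma-2\mu>L-0.1$ apart. Hence at most one is used. The flux of $g_\star$ is then zero or $\Delta z_n/\sigma$, where $|\Delta z_n|\le2L/\sigma$. ∎

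### Proof of Proposition 6

Say that $g$ is *near* at time $t$ if $\operatorname{dist}(\mathbf n_g^\top\mathbf q_t,I_g)\le\mu/2$. We first show that the counter (3) carries little net flux away from its slab, whatever the values of its digits.

**Lemma 10.** *Consider a $\zeta$-run on the base pool with dissipation at most $\gamma$, during which $\mathbf q$ stays in a ball of radius $N$ and $g$ is never near. The flux of $g$ has absolute value at most*

$$\nu:=48K^2\gamma/\mu+5/N.$$

*Proof.* Call a step *costly* if $|\rho|\ge\zeta$, and *cheap* otherwise. Costly steps have $\sum|\alpha|\le\gamma/\zeta$. If $g$ is a pin, all its steps are costly, and we are done.

Let $g$ be a door or a switch. One step changes $\mathbf n_g^\top\mathbf q$ by at most $2\sqrt\gamma<\mu$, so this quantity stays on one side of $I_g$. Put $\theta_l=Na_{g,l}$ and assume

$$\mathbf n_g^\top\mathbf q-y_g>\sigma+\mu/2.$$

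The other case follows by replacing $\theta_l$ with $\omega_l-\theta_l$ and reflecting $\mathbf n_g^\top\mathbf q$ about the midpoint of $I_g$.

Let $U(t)$ be $-N^2$ times the flux of $g$ up to time $t$, and put $Y=N^2\gamma/\zeta$. A gate step adds the same amount $-N^2\alpha$ to $U$ and to every $\theta_l$. A digit step adds $N^2\alpha$ to one $\theta_l$. Two facts follow from the definition of a cheap step.

1. A cheap step on digit $l$ begins and ends with $\theta_l\in Z_l:=[-2\zeta,\omega_l+2\zeta]$.
2. A cheap gate step begins and ends with $\sum_l\theta_l$ within $2\zeta$ of $\mathbf n_g^\top\mathbf q-y_g$. Since $\mu/2=8K\zeta$, some $\theta_l$ then lies above $Z_l$.

Define $\psi=\max_l(\theta_l-\omega_l-2\zeta)_+$. By these facts, cheap steps leave $\psi-U$ unchanged. A costly step changes it by at most $N^2|\alpha|$. Hence

$$\psi-U\text{ varies by at most }Y. \tag{12}$$

It remains to bound the change in $\psi$. If there is no cheap gate step, then $U$ varies by at most $Y$ and we are done. Otherwise, let $t_1$ minimize and $t_2$ maximize $U$ among the endpoints of cheap gate steps. These times may occur in either order. At all times,

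$$U(t_1)-Y\le U(t)\le U(t_2)+Y. \tag{13}$$

We claim that $\theta_l(t_2)-\theta_l(t_1)\ge-3Y-1$ for each $l$. By fact 1, a step with an endpoint outside $Z_l$ changes $\theta_l-U$ only if it is costly. If $\theta_l$ avoids $Z_l$ between $t_1$ and $t_2$, the difference is thus at least $U(t_2)-U(t_1)-Y\ge-Y$. Otherwise, let $t'$ and $t''$ be the visits to $Z_l$ in that time interval closest to $t_1$ and $t_2$, respectively. By (13),

$$
[\theta_l(t')-\theta_l(t_1)]+[\theta_l(t_2)-\theta_l(t'')]\ge[U(t')-U(t_1)]+[U(t_2)-U(t'')]-Y\ge-3Y.
$$

Since $Z_l$ has length less than $1$, the claim follows.

By fact 2, the $K$ differences $\theta_l(t_2)-\theta_l(t_1)$ sum to at most $4N+1$. Each is therefore at most $4N+1+(K-1)(3Y+1)$, and so is $\psi(t_2)-\psi(t_1)$. By (12) and (13), $U$ varies by at most $4N+K(3Y+1)$. Dividing by $N^2$ and using $K\le N$ proves the lemma. ∎

**Runs with $D\le\gamma$.** Each step has length at most $\sqrt\gamma$ and $|\alpha|\le\sqrt\gamma$. Stop the run at the first time, if any, at which $\|\mathbf q_t-\mathbf q_0\|>N-1$. Then $\mathbf q$ stays in a ball of radius $N$. If $A_g(t)$ is the flux of $g$ up to time $t$, we have

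$$\mathbf q_t=\mathbf q_0+\sum_gA_g(t)\,\mathbf n_g.$$

Let $\hat A_g(t)=A_g(t')$, where $t'\le t$ is the last time at which $g$ was near. Let $\hat A_g(t)=0$ if there is no such time. Apply Lemma 10 from time $t'+1$, or from time $0$ in the latter case. It shows that both $\hat A_g(t)$ and $\hat A_g(t-1)$ are within $\nu+2\sqrt\gamma$ of $A_g(t)$. By (4) and $N\ge1/\gamma$,

$$\nu+2\sqrt\gamma\le\frac{\mu}{8G}.$$

Define $\hat{\mathbf q}_t=\mathbf q_0+\sum_g\hat A_g(t)\mathbf n_g$. Join $\hat{\mathbf q}_{t-1}$ to $\hat{\mathbf q}_t$ by changing the coefficients one at a time. Only slabs that are near at time $t$ are involved, and every intermediate point is within $\mu/4$ of $\mathbf q_t$. Since $\|\mathbf n_g\|\le2$, these segments form a walk.

Proposition 5 now gives $\|\mathbf q_t-\mathbf q_0\|\le3GL/\sigma+1<N-1$, so the run was never stopped. It also gives

$$|A_\star|\le2L/\sigma^2+1\le F.$$

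**General runs.** Cut the run into pieces, ending each at the first step that brings its dissipation above $\gamma$. There are at most $D/\gamma$ such pieces, followed by a remainder with dissipation at most $\gamma$. The preceding bound applies to the remainder and to each piece without its last step. Each last step satisfies $|\alpha|\le1+\alpha^2\le1+\alpha\rho$. Therefore

$$|A_\star|\le F\Big(1+\frac D\gamma\Big)+\frac D\gamma+D\le F+\frac{3FD}{\gamma}.$$

Multiplying by $2\kappa=\gamma/(3F)$ gives $2\kappa|A_\star|\le\gamma/3+D\le D+1$. ∎
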